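\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathrm B}
\newcommand{\E}{\mathrm E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Cs}{C_{\mathrm s}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\title{What an Acknowledgement Can Earn: Secret-Key Lengths of Rateless Sessions over Gaussian Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rateless session ends when the legitimate receiver (Bob) says so, and the eavesdropper (Eve) hears him. Khodaiemehr, Bagheri and Feng bounded the amount of secret key that this acknowledgement costs. We ask how much it can earn. The two noises are Gaussian and independent, Bob's only message is a stopping time of mean at most $\ell$, and the error probability and total-variation leakage sum to at most a fixed $\varepsilon\in(0,1)$. First, we prove a finite-length converse for every stopping rule and every sequence of channel states. We then take unit power and known, constant, positive SNRs $s_\B$ and $s_\E$. If $s_\B>s_\E$, the longest key has $\bar\ell\Cs-\sqrt{V_\E\bar\ell\ln\bar\ell}+O(\sqrt\ell)$ nats, where $\bar\ell=\ell/(1-\varepsilon)$, $\Cs$ is the secrecy capacity and $V_\E$ is the dispersion of Eve's channel alone. If $s_\B<s_\E$, it has $\Gamma\ln\ell-\sqrt{2\Gamma(1+\Gamma)\ln\ell}\,Q^{-1}(\varepsilon)+O(\ln\ln\ell)$ nats, where $\Gamma=s_\B/(s_\E-s_\B)$. Finally, if $s_\B=s_\E$, it has $\Theta(\sqrt{\ell\ln\ell})$ nats, although the secrecy capacity is zero and Bob sends only $\ln\ell+O(1)$ nats.
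\end{abstract}

\begin{IEEEkeywords}
Rateless codes, stop feedback, secret-key agreement, second-order asymptotics, Gaussian noise stability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} the legitimate receiver (Bob) stops a rateless transmission on the evidence of his own decoder, he tells the transmitter (Alice) and the eavesdropper (Eve) something about his noise. Khodaiemehr, Bagheri and Feng~\cite{KBF} treat this as a leak and show that an acknowledgement with $N$ outcomes costs at most $\ln N$ nats of key. Their converse covers degraded sessions whose length depends on the channel states alone, and they leave decoding-based stopping open. We ask the opposite question: how much key can the acknowledgement \emph{earn}? The natural guess, $\ln N$ again, is wrong.

Existing bounds do not settle this. Converses without feedback~\cite{KBF,YSP} couple the noises so that the channel is physically degraded, which is no longer allowed once Bob speaks. Converses for unlimited discussion~\cite{TW,HTW} remain valid, but with independent noises such discussion raises the key rate itself~\cite{Maurer,AC}. Key per communicated bit has been studied for given i.i.d.\ sources~\cite{WO,LCV}, whereas here Alice designs the source. Without secrecy, stop feedback removes the dispersion term of channel coding~\cite{PPV}.

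Let $k^*(\ell,\varepsilon)$ be the longest key at mean duration $\ell$, fixed security level $\varepsilon\in(0,1)$, unit power and known constant SNRs $s_\B,s_\E>0$. For independent Gaussian noises we prove:
\begin{enumerate}[leftmargin=*]
\item a finite-length converse for any stopping rule and any state sequence, degraded or not (Theorem~\ref{thm:conv} and Corollary~\ref{cor:conv});
\item the first two terms of $k^*$ for $s_\B>s_\E$, in which only Eve's dispersion appears (Theorem~\ref{thm:deg});
\item the first two terms of $k^*$ for $s_\B<s_\E$, where each nat of acknowledgement yields $s_\B/(s_\E-s_\B)$ nats of key to first order (Theorem~\ref{thm:rev});
\item the order $\sqrt{\ell\ln\ell}$ of $k^*$ for $s_\B=s_\E$ (Theorem~\ref{thm:eq}).
\end{enumerate}

The converse combines the conditional-independence test of Tyagi and Watanabe~\cite{TW} with Borell's noise-stability theorem~\cite{Borell}. The closest earlier technique comes from the relay channel. Following~\cite{WuO,LHV}, Liu and \"Ozg\"ur~\cite[Lemma~4]{LO} use reverse hypercontractivity to bound the entropy of a function of one Gaussian output given another. They do not consider secrecy, but their entropy inequalities already contain, as upper bounds, the first-order coefficient of Theorem~\ref{thm:rev} and the square root of Theorem~\ref{thm:eq}. Fixed $\varepsilon$ and second-order terms require a bound on a distribution, which Theorem~\ref{thm:conv} supplies.

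\section{System Model}\label{sec:model}
\emph{Channels.} We fix the state sequence and normalize the model of~\cite{KBF} as
\[
Y_j=\sqrt{s_{\B,j}}\,X_j+G_j,\qquad Z_j=\sqrt{s_{\E,j}}\,X_j+G_j',
\]
with SNRs in $[0,\infty)$ and independent standard Gaussian noises. Bob sees $Y_j$ and Eve sees $Z_j$. Logarithms are natural, and $\varphi$ and $Q$ are the standard Gaussian density and tail. The log-likelihood ratio of $\mathcal N(\sqrt s\,x,1)$ to $\mathcal N(0,1+s)$ at the point $\sqrt s\,x+g$ is
\begin{equation}\label{eq:dens}
\imath(s,x,g)=\tfrac12\ln(1+s)+\frac{sx^2+2\sqrt s\,xg-sg^2}{2(1+s)} .
\end{equation}
For standard Gaussian $g$ its variance is $(s^2+2sx^2)/(2(1+s)^2)$. For constant SNRs and $u\in\{\B,\E\}$ we write
\[
C_u=\tfrac12\ln(1+s_u),\quad V_u=\frac{s_u(s_u+2)}{2(1+s_u)^2},\quad \Cs=C_\B-C_\E .
\]

\emph{Stopping and public messages.} Alice's stream $(X_j)$ is a function of a random variable $W$, which comprises her private randomness and all public randomness. Bob has independent private randomness, and there is no pre-shared key. Before the session Alice may publish any function of $W$. Bob's only message is a stopping time $\tau\ge0$ of his observations. Afterwards Alice may publish any function of $(W,\tau)$. We write $F$ for her publications, including the public randomness. Our converses allow any $F$; our schemes publish only independent seeds and codebooks.

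\emph{Eve and the security level.} Eve's view is $\mathbf O=(Z^\tau,\tau,F)$. Alice computes a key $M(W,\tau)$ and Bob computes $\hat M$, both in a set of size $e^k$. The scheme is \emph{$\varepsilon$-secure} if $\Pr\{M\ne\hat M\}+\dtv\le\varepsilon$, where $\dtv=\frac12\|P_{M\mathbf O}-P_{\mathrm{unif}}\times P_{\mathbf O}\|_1$. For constant positive SNRs, $k^*(\ell,\varepsilon)$ is the supremum of $k$ over $\varepsilon$-secure schemes with $\Ex\tau\le\ell$ and
\begin{equation}\label{eq:power}
\textstyle\sum_{j\le\tau}X_j^2\le\tau\quad\text{almost surely}.
\end{equation}
Unlike in~\cite{KBF}, the schemes may depend on the SNRs. In asymptotic statements about $k^*$, $\ell\to\infty$ while $s_\B$, $s_\E$ and $\varepsilon\in(0,1)$ stay fixed.

\emph{Privacy amplification.} Suppose that deleting a mass $\delta$ from the law of a source and of Eve's view leaves a density $p'$ with $\int\max_up'(u,o)\,do\le e^{-\lambda}$. Then $2$-universal hashing with an independent public seed gives
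\begin{equation}\label{eq:hash}
\dtv\le\delta+\tfrac12e^{(k-\lambda)/2}.
\end{equation}
This is the leftover hash lemma~\cite{TSSR} for $p'$; the deleted part adds at most its mass. Also, if two experiments produce the same $(M,\mathbf O)$ outside an event of probability $\delta$, their values of $\dtv$ differ by at most $2\delta$.

\section{A Converse for Any Stopping Rule}\label{sec:conv}
We cannot couple the two noises for free, but we can bound the price. Borell's theorem~\cite{Borell,MN} concerns two standard Gaussian vectors whose coordinate pairs are independent with correlation $\rho\in(0,1)$. It states that, among pairs of sets of given Gaussian measures, parallel half-spaces maximize the probability that each vector lies in its set.

\begin{lemma}\label{lem:borell}
Let $(A_j,B_j)_{j\le t}$ be independent standard bivariate Gaussian pairs with correlations $\rho_j\in[0,\rho]$, and let $\Gamma=\rho^2/(1-\rho^2)$. If $f,h:\mathbb R^t\to[0,1]$ satisfy $\Ex f(A)=\alpha>0$ and $\Ex h(B)\ge\beta\in(0,1)$, then
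\[
\Ex[f(A)h(B)]\ge\tfrac\alpha2\,Q\Big(\sqrt{2\Gamma\ln\tfrac1\alpha}+\sqrt{1+\Gamma}\,Q^{-1}(\beta)\Big).
\]
\end{lemma}

\begin{IEEEproof}
Write $B_j=(\rho_j/\rho)B_j'+(1-\rho_j^2/\rho^2)^{1/2}B_j''$, where $B_j'$ has correlation $\rho$ with $A_j$ and $B_j''$ is independent. Averaging $h$ over $B''$ reduces the claim to $\rho_j=\rho$. With one extra coordinate for $f$ and another for $h$, both become indicators of sets. Borell's theorem, applied to the first set and the complement of the second, gives
\[
\Ex[fh]\ge\Pr\{A_0\ge Q^{-1}(\alpha),\ B_0\le-Q^{-1}(\beta)\}
\]
for a scalar pair of correlation $\rho$. The event $Q^{-1}(\alpha)\le A_0\le Q^{-1}(\alpha/2)$ has probability $\alpha/2$, and on it $A_0\le\sqrt{2\ln(1/\alpha)}$. Given $A_0$, the condition on $B_0$ has probability $Q(\sqrt\Gamma A_0+\sqrt{1+\Gamma}\,Q^{-1}(\beta))$.
\end{IEEEproof}

Fix $\rho\in(0,1)$ and $\Gamma=\rho^2/(1-\rho^2)$. Let $\mathcal J=\{j:s_{\B,j}>\rho^2s_{\E,j}\}$ and, for $j\in\mathcal J$, let $\tilde s_j=\min\{s_{\E,j},\rho^2s_{\B,j}\}$. Put $S=I_\B-I_\E$, where
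\[
I_\B=\!\!\sum_{j\in\mathcal J,\,j\le\tau}\!\!\imath(s_{\B,j},X_j,G_j),\quad
I_\E=\!\!\sum_{j\in\mathcal J,\,j\le\tau}\!\!\imath(\tilde s_j,X_j,G_j').
\]

\begin{theorem}[Finite-length converse]\label{thm:conv}
Consider an $\varepsilon$-secure scheme, a set $\mathcal A$ of at most $N$ pairs of integers, $\beta,\eta\in(0,1)$ and $\gamma\in\mathbb R$. If
\begin{equation}\label{eq:hyp}
\Pr\{S\le\gamma,\ (\tau,\lceil I_\B\rceil)\in\mathcal A\}\ge\varepsilon+\beta+3\eta,
\end{equation}
then $k\le\gamma+1+\ln(2/\eta^2)-\ln\Lambda$, where
\[
\Lambda=Q\Big(\sqrt{2\Gamma\ln(N/\eta)}+\sqrt{1+\Gamma}\,Q^{-1}(\beta)\Big).
\]
\end{theorem}

\begin{IEEEproof}
Lowering Eve's SNR is a processing of her view. It preserves security and does not affect~\eqref{eq:hyp}, so we may assume $s_{\E,j}=\tilde s_j$ on $\mathcal J$. Let $\rho_j^2$ be the ratio of the smaller SNR at time $j$ to the larger, or $0$ if both vanish. Then $\rho_j\le\rho$ for all $j$. Let $\varphi_j$ be the standard bivariate Gaussian density with correlation $\rho_j$.

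\emph{A reference channel.} Let $\mathsf R$ be the law of the same scheme when $Z_j$ is generated as before and $Y_j$ is then drawn from a density $v_j(\cdot|Z_j)$. For $j\notin\mathcal J$ take $v_j(\cdot|z)=\mathcal N(\rho_jz,1-\rho_j^2)$. The noises $g=y-\sqrt{s_{\B,j}}\,x$ and $g'=z-\sqrt{s_{\E,j}}\,x$ then have density $\varphi_j$. For $j\in\mathcal J$ take
\[
v_j(y|z)=q_\B(y)\,\chi(z|y)/q_\E(z),
\]
where $q_u=\mathcal N(0,1+s_{u,j})$ and $\chi(\cdot|y)=\mathcal N(\rho_jy,1-\rho_j^2)$. This is a density in $y$, because $\chi$ maps $q_\B$ to $q_\E$. Here $z-\rho_jy=g'-\rho_jg$, so $\varphi(g)\chi(z|y)=\varphi_j(g,g')$, and the noises have density
\begin{equation}\label{eq:ref}
\varphi(g')v_j(y|z)=\varphi_j(g,g')\,e^{-\imath(s_{\B,j},x,g)+\imath(\tilde s_j,x,g')}.
\end{equation}

Let $\psi_{t,m}(y^t,F)$ be the probability, over Bob's private randomness, that on seeing $y^t$ and $F$ he stops at $t$ and outputs $m$. Under either law, the density of $(\tau,\hat M,Y^\tau,Z^\tau)$ given $W$ is $\psi$ times the channel density. Hence, on $\{\tau<\infty\}$, $\mathsf R\{\hat M=m\,|\,W,\mathbf O\}$ is proportional to
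\[
\textstyle\int\psi_{\tau,m}(y^\tau,F)\prod_{j\le\tau}v_j(y_j|Z_j)\,dy^\tau .
\]
It is therefore a probability vector $r(\cdot|\mathbf O)$ that depends on $\mathbf O$ alone. We take it uniform if all these integrals vanish.

\emph{A test.} Let $\mathcal G$ be the event that
\begin{gather*}
\hat M=M,\qquad r(M|\mathbf O)\le e^{-k}/\eta,\\
(\tau,\lceil I_\B\rceil)\in\mathcal A,\qquad I_\E\ge\lceil I_\B\rceil-\gamma-1 .
\end{gather*}
The first two conditions give $\mathsf R(\mathcal G)\le e^{-k}/\eta$. For each view, at most $\eta e^k$ keys violate the second condition, so under the true law it fails with probability at most $\eta+\dtv$. The fourth condition follows from $S\le\gamma$. Thus~\eqref{eq:hyp} gives $\Pr(\mathcal G)\ge\beta+2\eta$.

\emph{Changing the coupling.} Fix $W=w$ and $(t,i)\in\mathcal A$, and call this a cell. In a cell the inputs, $F$ and $m=M(w,t)$ are fixed. Define
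\begin{align*}
f(g^t)&=\psi_{t,m}(y^t,F)\,\mathbf 1\{\lceil I_\B\rceil=i\},\\
h(g'^t)&=\mathbf 1\{r(m|z^t,t,F)\le e^{-k}/\eta,\ I_\E\ge i-\gamma-1\},
\end{align*}
and let $\bar f,\bar h$ be their Gaussian means. The true noises are independent, so $\Pr(\mathcal G)=\Ex_W\sum_{\mathcal A}\bar f\bar h$. Moreover $\sum_{\mathcal A}\bar f\le1$. Cells with $\bar f<\eta/N$ contribute at most $\eta$, and cells with $\bar h<\beta$ at most $\beta$. The remaining cells therefore satisfy $\Ex_W\sum\bar f\ge\eta$.

On $\mathcal G$ we have $S\le\gamma+1$. By~\eqref{eq:ref}, the noise density under $\mathsf R$ is at least $e^{-\gamma-1}\prod_{j\le t}\varphi_j$ there. Lemma~\ref{lem:borell}, applied in each remaining cell, gives $\mathsf R(\mathcal G)\ge e^{-\gamma-1}\eta\Lambda/2$. Comparing the two bounds on $\mathsf R(\mathcal G)$ proves the theorem.
\end{IEEEproof}

The variable $S$ has the form that arises for a physically degraded channel, but~\eqref{eq:hyp} evaluates it with the true, independent noises and at the actual stopping time.

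\begin{corollary}[Arbitrary sessions]\label{cor:conv}
There are absolute constants $c_1,c_2$ with the following property. Consider an $\varepsilon$-secure scheme with $\Ex\tau\le\ell$ and $\Ex\sum_{j\le\tau}X_j^2\le\ell$, where $\ell\ge3$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\rho$, $\Pr\{S\le k-c_1(1+\Gamma)\ln\ell\}\le\varepsilon+7/\ell$.
\item Suppose that $\Ex[X_j^2\,|\,\tau\ge j]\le1$ for all $j$, or that the SNRs are constant and~\eqref{eq:power} holds. Then
\begin{equation}\label{eq:sess}
\Big(1-\varepsilon-\frac7\ell\Big)k\le\Ex\sum_{j\le\tau}\Big[\tfrac12\ln\frac{1+s_{\B,j}}{1+s_{\E,j}}\Big]^++c_2\sqrt{\ell\ln\ell}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(a) Let $a_t=\sum_{j\in\mathcal J,j\le t}\frac12\ln(1+s_{\B,j})$. By~\eqref{eq:dens}, $\Ex|I_\B-a_\tau|\le\Ex\sum_{j\le\tau}(X_j^2+G_j^2)\le2\ell$. The set
\[
\mathcal A=\{(t,i):0\le t\le\ell^2,\ |i-a_t|\le\ell^2+1\}
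\]
has $O(\ell^4)$ elements, and by Markov's inequality it contains $(\tau,\lceil I_\B\rceil)$ with probability at least $1-3/\ell$. Apply Theorem~\ref{thm:conv} with $\beta=\eta=1/\ell$, for which $-\ln\Lambda=O((1+\Gamma)\ln\ell)$.

(b) Given $X_j$, the $j$-th term of $S$ has mean $d_j+\kappa_j(X_j^2-1)$, where
\[
d_j=\tfrac12\ln\frac{1+s_{\B,j}}{1+\tilde s_j},\qquad
\kappa_j=\frac12\Big(\frac{s_{\B,j}}{1+s_{\B,j}}-\frac{\tilde s_j}{1+\tilde s_j}\Big).
\]
This mean is nonnegative, since $0\le\kappa_j\le d_j$. Either power condition gives $\Ex\sum_{j\in\mathcal J,j\le\tau}\kappa_j(X_j^2-1)\le0$. The number $d_j$ exceeds the bracket in~\eqref{eq:sess} by at most $\ln(1/\rho)\le1/(2\Gamma)$. The centred terms form a stopped martingale with second moment at most $2\ell$. Hence $\Ex S^+$ is at most the expected sum in~\eqref{eq:sess} plus $\ell/(2\Gamma)+\sqrt{2\ell}$. Combine (a) with $x\Pr\{S>x\}\le\Ex S^+$ and take $\Gamma=\sqrt{\ell/\ln\ell}$.
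\end{IEEEproof}

Part (b) extends~\cite[Thm.~2]{KBF} to decoding-based stopping and to non-degraded sessions. As $\varepsilon\to0$, no stopping rule lifts the key rate of a degraded session above its accumulated secrecy capacity. Theorem~\ref{thm:eq} will show that the order of the remainder in~\eqref{eq:sess} cannot be reduced.

\section{Key Length of Degraded Sessions}\label{sec:deg}
When Bob has the better channel, he can wait out his own bad luck. He cannot observe Eve's good luck, and the key must leave a margin for it.

\begin{theorem}[Weaker eavesdropper]\label{thm:deg}
If $s_\B>s_\E>0$ and $\bar\ell=\ell/(1-\varepsilon)$, then
\begin{equation}\label{eq:deg}
k^*(\ell,\varepsilon)=\bar\ell\,\Cs-\sqrt{V_\E\,\bar\ell\ln\bar\ell}+O(\sqrt\ell).
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Converse.} Take $\rho^2=s_\E/s_\B$, so that $\mathcal J$ contains every $j$ and $\tilde s_j=s_\E$. Let $k'=k-c_1(1+\Gamma)\ln\ell$. We may assume $k'\ge\ell\Cs/2$. By~\eqref{eq:dens},
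\[
S=\tau\Cs-\kappa D+\Xi_\B-\Xi_\E .
\]
Here $\kappa>0$ is the common value of the $\kappa_j$, $D=\tau-\sum_{j\le\tau}X_j^2\ge0$, and $\Xi_\B,\Xi_\E$ are the sums of the centred terms of $I_\B,I_\E$. By~\eqref{eq:power}, $\Ex\Xi_\B^2\le V_\B\ell$. Put
\begin{gather*}
n=k'/\Cs,\qquad\sigma=\sqrt{V_\E n},\qquad\Delta=\sigma\sqrt{\ln n},\\
H=\tau\Cs+2|\Xi_\B|,\qquad\zeta=|\Xi_\B|+\kappa D .
\end{gather*}
Condition on everything except Eve's noise, and let $\pi$ be the conditional probability that $S>k'$. We claim that, for large $\ell$, almost surely
\begin{equation}\label{eq:point}
(k'+\Delta)\,\pi\le H+\sigma .
\end{equation}

Let $\xi=k'+\Delta-H$. The claim is trivial if $\xi\le\sigma$, so let $\xi>\sigma$. Then $\tau\le2n$, and $\Xi_\E$ has conditional mean zero and variance at most $2\sigma^2$. Since $S\le H-\zeta-\Xi_\E$,
\[
\pi\le\Pr\{\Xi_\E<\Delta-\xi-\zeta\}.
\]

Suppose first that $\xi+\zeta\ge n^{2/3}$. Chebyshev's inequality gives $\pi\le8\sigma^2/(\xi+\zeta)^2=o(1)$, which proves~\eqref{eq:point} if $H\ge k'/2$. If $H<k'/2$, then $\xi>k'/2$, and the same bound gives $(k'+\Delta)\pi=O(1)\le\sigma$.

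Suppose now that $\xi+\zeta<n^{2/3}$. It suffices to show $(k'+\Delta)(1-\pi)\ge\xi$. Both $\tau$ and $\tau-D$ equal $n+O(n^{2/3})$, so $\Xi_\E$ has variance $\sigma^2(1+O(n^{-1/3}))$. By rotational invariance we may replace $X^\tau$ by a constant vector of the same norm. Then $\Xi_\E$ is a sum of i.i.d.\ terms with bounded third moments, and the Berry--Esseen theorem applies with error $O(n^{-1/2})$. If $\xi\ge\Delta$, it gives $1-\pi\ge1/3$, which is enough. If $\sigma<\xi<\Delta$, it gives
\[
1-\pi\ge Q\big(\sqrt{\ln n}-\tfrac12\big)-O(n^{-1/2})\ge n^{-1/2}\ln n ,
\]
and so $(k'+\Delta)(1-\pi)\ge\Delta>\xi$. This proves~\eqref{eq:point}.

Taking expectations and using Corollary~\ref{cor:conv}(a),
\[
(k'+\Delta)(1-\varepsilon-7/\ell)\le\ell\Cs+2\sqrt{V_\B\ell}+\sigma .
\]
Hence $n=O(\ell)$ and $n\Cs+\sqrt{V_\E n\ln n}\le\bar\ell\Cs+O(\sqrt\ell)$. The left side increases with $n$, and solving for $n\Cs$ gives the upper bound in~\eqref{eq:deg}.

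\emph{The scheme.} Let $n$ now be a large design parameter. Put $m=\lceil\sqrt n\rceil$, $K=\lfloor e^{n\Cs}\rfloor$ and $K'=\lceil e^{mC_\E}\rceil$. Draw public codewords $\mathbf x_l(u,v)$, for $l\ge1$, $u\le K$ and $v\le K'$, independently and uniformly on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Alice draws independent uniform indices $U_0\le K$ and $U_1,U_2,\ldots\le K'$, and sends $\mathbf x_l(U_0,U_l)$ in round $l$. Bob stops only at round ends, so~\eqref{eq:power} holds.

Let $\mathcal L(\mathbf x;\mathbf y)$ be the likelihood ratio of $\mathcal N(\sqrt{s_\B}\,\mathbf x,\mathbf I)$ to $\mathcal N(0,(1+s_\B)\mathbf I)$. For large $m$, its average over $\mathbf x$ on the sphere is at most a constant $c_0(s_\B)$, uniformly in $\mathbf y$~\cite{ML}. After $r$ rounds Bob gives each $u$ the score
\[
\prod_{l\le r}\frac1{c_0K'}\sum_{v\le K'}\mathcal L(\mathbf x_l(u,v);\mathbf Y_l).
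\]
He stops when some score reaches $Kn$, or at the cap $\bar r=\lfloor(n+n^{3/4})/m\rfloor$. He takes the $u$ with the highest score and then decodes each $U_l$ by maximum likelihood. The key is a hash of the whole string $(U_0,\dots,U_{\tau/m})$.

\emph{Reliability and duration.} The score of a wrong $u$ is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, some wrong score reaches $Kn$ with probability at most $1/n$.

The logarithm of the correct score dominates a random walk whose steps have mean $m\Cs+O(1)$ and variance $mV_\B$. The mean of this walk passes $\ln(Kn)$ at a round $r_0=n/m+O(1)$. By Chebyshev's inequality, at round $r_0+i\le\bar r$ the walk is below that level with probability $O(i^{-2})$. Thus $\Ex\tau\le n+O(\sqrt n)$, and the correct score misses the threshold up to the cap with probability $O(n^{-1/2})$.

Given $U_0$, each $U_l$ is decoded wrongly with probability $e^{-\Omega(m)}$. Indeed, compare $\ln\mathcal L$ with $m(C_\B+C_\E)/2$, using Chernoff's bound for the sent word and Markov's inequality for the other $K'-1$. The total error probability is $O(n^{-1/2})$.

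\emph{Secrecy.} By rotational invariance, the sum of $\imath(s_\E,X_j,G_j')$ over a round has the same law for every codeword, namely that of a sum of $m$ independent copies of $\imath(s_\E,1,G_1')$. These round sums are therefore i.i.d.\ and independent of $\tau$. Let $\Delta=\sqrt{V_\E n\ln n}$ and $\theta=\Delta/(nV_\E)$. Since $\tau\le n+n^{3/4}$, Chernoff's bound gives
\[
\Pr\{I_\E>\tau C_\E+\Delta\}\le e^{-\theta\Delta+(n+n^{3/4})(\theta^2V_\E/2+O(\theta^3))},
\]
which is $O(n^{-1/2})$. Delete this event. Given the codebook, the remaining density of the string, of $\{\tau=rm\}$ and of $Z^{rm}$ is at most
\[
K^{-1}K'^{-r}e^{rmC_\E+\Delta}q(z^{rm})\le K^{-1}e^\Delta q(z^{rm}),
\]
where $q$ is the i.i.d.\ $\mathcal N(0,1+s_\E)$ density. Summing over the at most $n$ values of $r$, as in~\cite[Thm.~1(c)]{KBF}, we may take $\lambda=\ln K-\Delta-\ln n$ in~\eqref{eq:hash}. A key of $n\Cs-\Delta-O(\ln n)$ nats is then $cn^{-1/2}$-secure for some constant $c$.

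Finally, on a public coin of probability $\varepsilon-cn^{-1/2}$, Bob stops at time $0$ and Alice outputs a private uniform key. The combined scheme is $\varepsilon$-secure and has $\Ex\tau\le(1-\varepsilon)n+O(\sqrt n)$. Taking $n=\bar\ell-O(\sqrt\ell)$ proves the lower bound.
\end{IEEEproof}

The threshold rule and the stop at time $0$ come from~\cite{PPV}. A term of order $\sqrt{\ell\ln\ell}$ arises from a similar balance in channel coding with few decoding times~\cite{YKE}. Here it persists although Bob may stop after any symbol. The fixed-length achievability bound of~\cite{YSP} pays for both $V_\B$ and $V_\E$. To remove $V_\B$ we add fresh entropy at rate $C_\E$ in every round. With a word of fixed size, as in~\cite{KBF}, each extra round that Bob needs would be charged to the key.

\section{What the Acknowledgement Earns Against a Stronger Eavesdropper}\label{sec:rev}
If $s_\E\ge s_\B$ and the length depends only on the states, the key length is bounded as $\ell\to\infty$, by~\cite[Thm.~2]{KBF} after lowering $s_\E$ to $s_\B$. With decoding-based stopping Bob can wait for a round in which his noise helps him. Such selection is the idea of advantage distillation~\cite{Maurer} and of post-selection in quantum key distribution~\cite{SRLL}. We determine how much it can give.

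\begin{theorem}[Stronger eavesdropper]\label{thm:rev}
If $s_\E>s_\B>0$ and $\Gamma=s_\B/(s_\E-s_\B)$, then
\begin{multline}\label{eq:rev}
k^*(\ell,\varepsilon)=\Gamma\ln\ell-\sqrt{2\Gamma(1+\Gamma)\ln\ell}\;Q^{-1}(\varepsilon)\\+O(\ln\ln\ell).
\end{multline}
The upper bound needs no power constraint. The lower bound is attained with inputs in $\{0,1\}$, with $\tau\le\ell$ always, and with vanishing error probability.
\end{theorem}

\begin{IEEEproof}
Write $L=\ln\ell$ and $\rho^2=s_\B/s_\E$, so that $\Gamma=\rho^2/(1-\rho^2)$.

\emph{Converse.} For this $\rho$ the set $\mathcal J$ is empty and $S=I_\B=0$. Take $\gamma=0$, $\eta=1/L$, $\beta=1-\varepsilon-4\eta$ and $\mathcal A=\{(t,0):0\le t\le\ell L\}$. Markov's inequality gives~\eqref{eq:hyp}. Then $\Lambda=Q(x)$ with
\[
x=\sqrt{2\Gamma L}-\sqrt{1+\Gamma}\,Q^{-1}(\varepsilon)+O(L^{-1/2}\ln L).
\]
Since $-\ln Q(x)=x^2/2+O(\ln x)$, Theorem~\ref{thm:conv} gives the upper bound.

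\emph{The scheme.} Allow $\bar r=\lfloor\ell/L^3\rfloor$ rounds. Define $\nu$ by $Q(\nu)=L/\bar r$, so that $\nu^2/2=L+O(\ln L)$. Let $d=\lceil\Gamma^2\nu^2/s_\B\rceil$ and $\mu=\sqrt{ds_\B}=\Gamma\nu+O(1/\nu)$. Let $p$ be a prime in $[d,2d]$, and let $K=p^b$ be the largest power of $p$ with
\[
\ln K\le\tfrac12(\mu+\nu)^2-L-2\ln L .
\]
Then $d=\Theta(L)$, and $1\le b\le d$ for large $\ell$.

We use the Kautz--Singleton code~\cite{KS}. A word $u$ is a polynomial of degree less than $b$ over $\mathbb F_p$. It is evaluated at $d$ fixed distinct points, and each value is sent as the position of a single $1$ among $p$ slots. The codeword $\mathbf x_u$ has weight $d$ and length $dp\le L^3$, so $\tau\le\ell$.

In each round Alice sends a fresh uniform word. A word $u$ \emph{passes} if $\langle\mathbf x_u,\mathbf Y\rangle/\sqrt d\ge\mu+\nu$. Bob stops in the first round in which some word passes and takes such a word, or gives up at round $\bar r$. The key is a hash of the word of the last round.

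\emph{Reliability.} The statistic of the sent word is $\mathcal N(\mu,1)$. It passes with probability $Q(\nu)$, so it fails in all $\bar r$ rounds with probability at most $e^{-L}$.

A wrong word $u'$ that agrees with the sent word at $o(u')$ evaluation points has statistic $\mathcal N(\mu\,o(u')/d,1)$. By Chernoff's bound it passes with probability at most $e^{-(\mu+\nu)^2/2+\omega o(u')}$, where $\omega=(\mu+\nu)\mu/d=O(1)$. At most $Kp^{-i}$ wrong words agree with the sent word at any $i$ given points. Expanding $(1+(e^\omega-1))^{o(u')}$ therefore gives
\[
\sum_{u'}e^{\omega o(u')}\le K\Big(1+\frac{e^\omega-1}p\Big)^d=O(K).
\]
By the choice of $K$, a wrong word passes in some round with probability $O(L^{-2})$.

\emph{Secrecy.} At a cost of $O(L^{-2})$ in $\dtv$, we may assume that Bob stops when the \emph{sent} word first passes. Its statistic has the same law for every word, so this time is independent of all words and of Eve's noise. Only the last round then tells Eve anything about the hashed word.

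Her log-likelihood ratio in that round, relative to pure noise, is $\mathcal N(\mu^2/(2\rho^2),\mu^2/\rho^2)$. Let $a=Q^{-1}(\varepsilon-1/L)$. Delete the event that this ratio exceeds $\mu^2/(2\rho^2)+a\mu/\rho$, which has probability $\varepsilon-1/L$. Then~\eqref{eq:hash} holds with
\begin{align*}
\lambda&=\ln K-\frac{\mu^2}{2\rho^2}-\frac{a\mu}\rho
=\mu\nu-\frac{\mu^2}{2\Gamma}-\frac{a\mu}\rho+O(\ln L)\\
&=\Gamma L-\frac\Gamma\rho\sqrt{2L}\,Q^{-1}(\varepsilon)+O(\ln L).
\end{align*}
A key of $\lambda-2\ln L$ nats, rounded down, has error probability plus $\dtv$ at most $\varepsilon-1/(2L)+O(L^{-2})\le\varepsilon$. Since $\Gamma/\rho=\sqrt{\Gamma(1+\Gamma)}$, this proves~\eqref{eq:rev}.
\end{IEEEproof}

Bob's rule here is an ordinary acknowledgement of the first round that passes a test. Because $\Gamma$ depends only on the ratio of the SNRs, any two amplitudes serve, including two points of the $4$-PAM alphabet of~\cite{KBF}. To first order, the acknowledgement earns more than its own length exactly when $s_\E<2s_\B$. For comparison, i.i.d.\ Gaussian inputs followed by one-way discussion from Bob yield at most $s_\B/(1+s_\E)<1$ nats of key per nat of discussion~\cite{WO}.

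\section{Equal Channels}\label{sec:eq}
The coefficient $\Gamma$ diverges as $s_\E\downarrow s_\B$, and at equality the key is of a larger order.

\begin{theorem}[Equal SNRs]\label{thm:eq}
If $s_\B=s_\E>0$, then $k^*(\ell,\varepsilon)=\Theta(\sqrt{\ell\ln\ell})$. The lower bound is attained with $\tau\le\ell$ always, and with error probability and $\dtv$ both tending to $0$.
\end{theorem}

\begin{IEEEproof}
The upper bound is Corollary~\ref{cor:conv}(b). For the lower bound, let $C$ and $V>0$ be the mean and variance of the information density of the channel with a uniform input in $\{\pm1\}$. Put
\begin{gather*}
r=\lfloor\log_2(\ell/2)\rfloor,\qquad m=\lfloor\ell/(2r)\rfloor,\\
\gamma=mC+\sqrt{mV},\qquad K=\lfloor e^\gamma/\ell\rfloor .
\end{gather*}
Alice sends $r$ blocks and then zeros. Each block is a uniform word from its own public codebook of $K$ independent uniform vectors in $\{\pm1\}^m$. Bob accepts a block if some codeword has information density above $\gamma$, and takes that codeword. He reads his pattern of acceptances as an integer $i<2^r$ and stops at $\tau=rm+i\le\ell$. Both parties hash the words of the first $r'=\lceil r/7\rceil$ accepted blocks, or output a constant if there are fewer.

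By Markov's inequality, a wrong word exceeds $\gamma$ in some block with probability at most $rKe^{-\gamma}\le r/\ell$. We may therefore analyse the experiment in which a block is accepted exactly when its sent word exceeds $\gamma$. By the sign symmetry of the channel, the acceptances are then i.i.d.\ and independent of the codebooks, the words and Eve's noise. Their probability tends to $Q(1)>1/7$, so at least $r'$ blocks are accepted with probability tending to $1$.

Eve's information density over the $r'$ selected blocks has mean $r'mC$ and variance $r'mV$. It exceeds $r'(mC+\frac12\sqrt{mV})$ with probability at most $4/r'$. Thus~\eqref{eq:hash} applies with $\delta=o(1)$ and $\lambda=r'(\frac12\sqrt{mV}-\ln\ell-1)$. A key of $\frac13r'\sqrt{mV}=\Omega(\sqrt{\ell\ln\ell})$ nats has vanishing error probability and $\dtv$.
\end{IEEEproof}

This scheme uses the stopping time deliberately as a message. It has at most $\ell/2$ outcomes, so no constant multiple of their logarithm can replace the remainder in~\eqref{eq:sess}. The expansions~\eqref{eq:deg} and~\eqref{eq:rev} are not uniform near $s_\B=s_\E$.

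\section{Numerical Values}\label{sec:num}
The numbers below evaluate the terms of the expansions and omit the remainders. They are not simulations.

\emph{Weaker eavesdropper.} With Bob at $14$~dB and Eve $20$~dB lower, $\Cs=1.52$ nats, $V_\B=0.50$ and $V_\E=0.18$. At $\bar\ell=1000$ the second term of~\eqref{eq:deg} is $35$ nats, or $2.3\%$ of the first.

\emph{Stronger eavesdropper.} Table~\ref{tab:gamma} lists the coefficients of~\eqref{eq:rev}. The gain over Gaussian inputs is large when Eve's lead is small, but so is the second-order term. The two terms have a positive sum for $\varepsilon<\frac12$ only if $\ln\ell>2(1+1/\Gamma)Q^{-1}(\varepsilon)^2$, which exceeds $45$ at $\varepsilon=10^{-6}$. The first-order coefficient alone is therefore a poor guide at practical lengths.

\begin{table}[t]
\centering
\caption{Coefficients against a stronger eavesdropper}\label{tab:gamma}
\footnotesize
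\begin{tabular}{lcccc}
\hline
Eve's lead (dB) & 0.1 & 1 & 3 & 10\\
\hline
$\Gamma$ & 42.9 & 3.86 & 1.00 & 0.11\\
$\sqrt{2\Gamma(1+\Gamma)}$ & 61.4 & 6.13 & 2.01 & 0.50\\
$s_\B/(1+s_\E)$, Bob at $10$~dB & 0.89 & 0.74 & 0.48 & 0.10\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
With independent Gaussian noises, the acknowledgement that ends a rateless session can create secret key. For known constant SNRs we found the optimal key length to second order whenever the SNRs differ, and to within a constant factor when they are equal. One finite-length converse gives all three upper bounds and also applies to arbitrary state sequences. We have not determined the constant at equal SNRs or the $\sqrt\ell$ term of~\eqref{eq:deg}, nor whether these lengths can be reached without knowledge of the SNRs.

\begin{thebibliography}{99}
\bibitem{KBF} H.~Khodaiemehr, K.~Bagheri, and C.~Feng, ``Rateless lattice codes over fading wiretap channels: Finite-length secrecy and the secret-key capacity of degraded sessions,'' arXiv preprint, Nov.\ 2026.
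\bibitem{YSP} W.~Yang, R.~F. Schaefer, and H.~V. Poor, ``Wiretap channels: Nonasymptotic fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Converses for secret key agreement and secure computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{HTW} M.~Hayashi, H.~Tyagi, and S.~Watanabe, ``Strong converse for a degraded wiretap channel via active hypothesis testing,'' in \emph{Proc. Allerton Conf.}, 2014.
\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{WO} S.~Watanabe and Y.~Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' arXiv:1001.3705, 2010.
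\bibitem{LCV} J.~Liu, P.~Cuff, and S.~Verd\'u, ``Secret key generation with limited interaction,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{Borell} C.~Borell, ``Geometric bounds on the Ornstein--Uhlenbeck velocity process,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~70, 1985.
\bibitem{WuO} X.~Wu and A.~\"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{LHV} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Beyond the blowing-up lemma: Sharp converses via reverse hypercontractivity,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{LO} J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' arXiv:1811.11303, 2018.
\bibitem{TSSR} M.~Tomamichel, C.~Schaffner, A.~Smith, and R.~Renner, ``Leftover hashing against quantum side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
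\bibitem{MN} E.~Mossel and J.~Neeman, ``Robust optimality of Gaussian noise stability,'' \emph{J. Eur. Math. Soc.}, vol.~17, 2015.
\bibitem{ML} E.~MolavianJazi and J.~N. Laneman, ``A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{YKE} R.~C. Yavas, V.~Kostina, and M.~Effros, ``Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{SRLL} C.~Silberhorn, T.~C. Ralph, N.~L\"utkenhaus, and G.~Leuchs, ``Continuous variable quantum cryptography: Beating the 3~dB loss limit,'' \emph{Phys. Rev. Lett.}, vol.~89, 2002.
\bibitem{KS} W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, 1964.
\end{thebibliography}
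\end{document}
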